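# A Hamming Bound for the Gap Metric on the Spans of a Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many columns can a real matrix with $n$ rows have if the spans of its $k$-subsets of columns are pairwise at least $\alpha$ apart in the gap metric? Packing subspaces allows roughly $\alpha^{-n}$ columns, while random matrices give roughly $\alpha^{-n/k}$. We show that for $2\le k<n$ there are at most $(2600k^3/\alpha)^{n/\lfloor k/2\rfloor+42k^2}$. The logarithm of the maximum therefore has order $(n/k)\log(1/\alpha)$ when $n\ge k^3$ and $\alpha\le 1/k$. In this range, separating the spans takes as many measurements, up to a constant factor, as a lower restricted isometry property, although separated spans can be far worse conditioned.

**Index Terms**

Dictionary learning, gap metric, restricted isometry property, Grassmannian packing, superimposed codes, combinatorial matrix theory

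## I. Introduction

Uniqueness proofs for sparse coding [1]–[3] identify a dictionary through the subspaces spanned by its columns. With noise, these subspaces must be kept apart. Lemma 3 of [1] arranges this by assuming a lower restricted isometry property (RIP): if the columns are unit vectors and $\|Ax\|\ge\alpha\|x\|$ for all $(k+1)$-sparse $x$, then distinct $k$-spans are at gap at least $\alpha$. We ask whether this assumption is wasteful. *If only the gap is required, can the same number of measurements accommodate many more columns?*

There is reason to think so. Separated spans can have a lower-RIP constant of order $\alpha^k$ on every set of $k+1$ columns (Example 2). Moreover, the direct packing argument is weak. Projecting out $k-1$ columns leaves separated lines in $\mathbb R^{n-k+1}$, which gives only

$$m-k+1\le(3/\alpha)^{n-k+1}.\tag{1}$$

We show that the exponent is in fact of order $n/k$, provided $n\ge k^3$ and $\alpha\le1/k$. If the spans of fewer than $k$ columns are separated too, $n\ge k^2$ suffices. Our bounds parallel the Gilbert–Varshamov and Hamming bounds for parity-check matrices, with $1/\alpha$ as the alphabet size. For fixed $\alpha$ and large $n$, they differ by a factor of order $\log k$ in the exponent.

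We also examine Lemma 9 of [1], left unproved there, which asserts that separation of the $k$-spans passes to the $(k-1)$-spans. It is false. However, for sufficiently large dictionaries, it holds at all lower orders after one column is projected out, with a loss of $8k$ (Theorem 2).

Packings of unrestricted subspaces are studied in [4], [5], and a study of principal angles between subdictionaries was suggested in [6]. The closest quantitative results concern Euclidean superimposed codes [7]–[9], in which sums of $k$ unit vectors with bounded integer weights must be a fixed distance apart. Their rate has order $(\log k)/k$. The upper bounds there, like the measurement bounds in [10], compare volumes around points known to be separated. Our proof ends in the same way, but the gap does not make all sums well separated, and the work lies in finding a large family that is. We know of no earlier bound for this problem that improves the order of the exponent in (1).

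## II. Definitions

Throughout, $A\in\mathbb R^{n\times m}$ has unit columns $a_1,\dots,a_m$, and $\|\cdot\|$ is the Euclidean norm. For $S\subseteq[m]$, let $A_S$ be the corresponding submatrix and $V_S$ its column span, with $V_\emptyset=\{0\}$. We write $d(v,W)$ for the distance from $v$ to a subspace $W$, and $T+p$ for $T\cup\{p\}$.

*Definition 1:* The *gap* between nonzero subspaces $V,W$ is

$$\Theta(V,W):=\max\Big(\sup_{v\in V,\ \|v\|=1}d(v,W),\ \sup_{w\in W,\ \|w\|=1}d(w,V)\Big).$$

It equals the operator norm of the difference of their orthogonal projections [11]. For lines, it is the sine of the angle between them.

*Definition 2:* For $1\le k<m$, the *gap of order $k$* of $A$ is

$$g_k(A):=\min_{S\ne S'\in\binom{[m]}k}\Theta(V_S,V_{S'}).$$

For $k<n$ and $\alpha\in(0,1]$, let $M(n,k,\alpha)$ be the largest $m$ for which some $A$ has $g_k(A)\ge\alpha$. Define $M^*(n,k,\alpha)$ likewise, requiring $g_j(A)\ge\alpha$ for all $j\le k$. Both are at least $n$.

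If $g_k(A)>0$, every $k+1$ columns are independent. Otherwise, deleting either of two members of a minimal dependent subset would give the same span.

Now let $|T|=j-1$, let $p\neq q$ lie outside $T$, and suppose $g_j(A)\ge\alpha$. The gap between $V_{T+p}$ and $V_{T+q}$ is the sine of the angle between the projections of $a_p,a_q$ onto $V_T^\perp$. Hence

$$d(a_p+\lambda a_q,V_T)\ge\alpha\,d(a_p,V_T)\quad\text{for all }\lambda\in\mathbb R.\tag{2}$$

Equivalently, $d(a_p,V_{T+q})\ge\alpha\,d(a_p,V_T)$.

*Definition 3:* The matrix $A/t$ is obtained by projecting the columns $a_p$, $p\ne t$, onto $a_t^\perp\cong\mathbb R^{n-1}$ and normalizing them.

Splitting off the common line through $a_t$ shows that $g_{k-1}(A/t)\ge g_k(A)$ whenever $k\ge2$ and $g_k(A)>0$.

## III. Hamming Bound for the Gap Metric

*Theorem 1:* For $2\le k<n$ and $\alpha\in(0,1]$,

$$\Big\lfloor\frac{k}{4e}\sqrt{\frac{k}{en}}\;\alpha^{1-n/k}\Big\rfloor\le M^*(n,k,\alpha)\le M(n,k,\alpha)\le\Big(\frac{2600k^3}{\alpha}\Big)^{n/\lfloor k/2\rfloor+42k^2}.\tag{3}$$

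Furthermore,

$$M^*(n,k,\alpha)\le\Big(\frac{1300k^2}{\alpha}\Big)^{n/\lceil k/2\rceil+k+1}.\tag{4}$$

*Corollary 1:* Let $k\ge2$.

(a) For fixed $k$ and $\alpha$, every limit point of $n^{-1}\log M(n,k,\alpha)$ lies between

$$\frac{\log(1/\alpha)}{k}\qquad\text{and}\qquad\frac{\log(2600k^3/\alpha)}{\lfloor k/2\rfloor}.$$

(b) If $\alpha\le1/k$ and $n\ge k^3$, then $\log M(n,k,\alpha)$ is within absolute constant factors of $(n/k)\log(1/\alpha)$. The same holds for $M^*$ when $\alpha\le1/k$ and $n\ge k^2$.

*Proof:* Part (a) and the upper bounds in (b) are immediate. Put $Q=(n/k)\log(1/\alpha)$, so that $Q\ge\sqrt n\log2$ in (b). The lower bound in (3) gives $\log M^*\ge Q/2-\frac12\log n-O(1)$, which suffices for large $Q$. For bounded $Q$, use $M^*\ge n\ge3$. ■

*Proof of Theorem 1:* The lower bound is a standard deletion argument. Let $m$ be the left side of (3); we may assume $m>n$. Draw $2m$ independent uniform unit vectors.

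For the squared length $L$ of the projection of such a vector onto a fixed $s$-dimensional subspace, with $s<n$, Lemma 2.2 of [12] states that

$$\Pr\Big(L\le\frac{\beta s}n\Big)\le\beta^{s/2}\Big(1+\frac{(1-\beta)s}{n-s}\Big)^{(n-s)/2}\qquad(\beta<1).$$

Take $s=n-k$ and $\beta=\alpha^2n/s$. The probability of lying within $\alpha$ of a fixed $k$-dimensional subspace is then at most $(en/k)^{k/2}\alpha^{n-k}$. This also holds for $\beta\ge1$, since the bound is then at least one. Thus a given vector lies within $\alpha$ of the span of some $k$ others with probability at most

$$(2em/k)^k(en/k)^{k/2}\alpha^{n-k}\le2^{-k}.$$

In some outcome, at least $m$ vectors avoid this event. They satisfy $g_j\ge\alpha$ for all $j\le k$.

Inequality (4) is Lemma 1 below with $\ell=\lceil k/2\rceil$.

Finally, suppose $g_k(A)\ge\alpha$. If $m<(2/\alpha)^{42k^2}$, the upper bound in (3) holds. Otherwise Theorem 2 provides $t$ with $g_j(A/t)\ge\alpha/(8k)$ for all $j\le k-1$. Applying Lemma 1 to $A/t$ with $\ell=\lfloor k/2\rfloor$ gives $m-1\le(2600k^3/\alpha)^{n/\ell+k}$, which implies (3). ■

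*Lemma 1 (Main Lemma):* Let $\ell\ge1$ and $m\ge2\ell$. If $g_j(A)\ge\alpha>0$ for all $j\le2\ell-1$, then

$$m\le(1300\ell^2/\alpha)^{n/\ell+2\ell}.$$

The proof selects $\ell$ large sets of columns. For each set, some linear functional is large on that set and nearly zero on all later ones. Lemma 2 will show that sums with one term from each set, suitably scaled, cannot nearly coincide.

*Proof of Lemma 1:* Put

$$K=\frac{1300\ell^2}\alpha,\qquad\eta=\frac{\alpha^2}{500\ell^{5/2}},$$

so that $3/\eta\le K^2$. We may assume $m\ge2(3/\eta)^{\ell-1}$, since otherwise $m\le K^{2\ell}$.

Set $X_1=[m]$. For $i=1,\dots,\ell$, apply Lemma 3 to $X_i$. Call the resulting objects $f_i,r_i,c_i,Y_i$ and $X_{i+1}$, the last being the set $Z$ of that lemma. Each application is legitimate because $|X_i|\ge(\eta/3)^{i-1}m\ge2$. Since $\eta<\alpha/(46\ell)$, the sets $Y_i$ and $X_{i+1}$ are disjoint.

For $p\in Y_i$, choose a sign so that $y_{i,p}:=(\pm a_p-c_i)/r_i$ has norm at most 3. We claim that the points

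$$y_{1,p_1}+\dots+y_{\ell,p_\ell},\qquad(p_1,\dots,p_\ell)\in Y_1\times\dots\times Y_\ell,\tag{5}$$

are pairwise at least $\alpha/(160\ell)$ apart.

Take two tuples that first differ in position $i$, where their entries are $p$ and $q$. Let $\Delta$ be the difference of the corresponding points. The centers $c_1,\dots,c_\ell$ cancel, so

$$r_i\Delta=\pm(a_p+\lambda a_q-A_Tz)$$

with $\lambda=\pm1$, $T\subseteq X_{i+1}$ and $|T|\le2\ell-2$. Because every $r_j\ge\alpha$, we have $\|z\|\le\|z\|_1\le2\ell r_i/\alpha$.

Apply Lemma 2 with $f=f_i$ and $\mu=\eta\sqrt{2\ell}$. Here $\|f_i\|^2\le2$ and $\|A_T^\top f_i\|^2\le2\ell\eta^2=\mu^2$, so

$$\frac{\alpha r_i}{46\ell}\le\sqrt3\,\Big(r_i\|\Delta\|+\frac{2\ell\mu r_i}{\alpha}\Big).$$

Therefore

$$\|\Delta\|\ge\frac{\alpha}{80\ell}-\frac{2\sqrt2\,\ell^{3/2}\eta}{\alpha}\ge\frac{\alpha}{160\ell},$$

as claimed.

The points (5) lie in a ball of radius $3\ell$. Comparing volumes gives $\prod_i|Y_i|\le(961\ell^2/\alpha)^n$. On the other hand, Lemma 3 gives

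$$|Y_i|\ge\frac{\alpha}{1152}\,e^{-n/(4\ell)}\Big(\frac\eta3\Big)^{\ell-1}m\quad\text{for every }i.$$

Since $961e^{1/4}<1300$, we conclude that $m\le K\cdot K^{2\ell-2}\cdot K^{n/\ell}$. ■

By (2), an approximation of $a_p+\lambda a_q$ from $V_T$ yields an approximation of $a_p$. Its coefficients, however, could be enormous, in which case a functional that is merely small on the columns in $T$ says nothing about it. The next lemma removes this difficulty. Identity (6) in its proof is known from determinantal sampling; see [13].

*Lemma 2:* Let $p\ne q$ lie outside $T$, and suppose $g_j(A)\ge\alpha$ for all $j\le|T|+1$. For all $f\in\mathbb R^n$, $z\in\mathbb R^T$, $\lambda\in\mathbb R$ and $\mu>0$,

$$\alpha|\langle f,a_p\rangle|\le\big(\|f\|^2+\mu^{-2}\|A_T^\top f\|^2\big)^{1/2}\big(\|a_p+\lambda a_q-A_Tz\|+\mu\|z\|\big).$$

*Proof of Lemma 2:* Put $B=A_T/\mu$ and define $N(b)\ge0$ by

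$$N(b)^2:=\min_x\big(\|b-A_Tx\|^2+\mu^2\|x\|^2\big)=b^\top(I+BB^\top)^{-1}b.$$

For $R\subseteq T$, let $w_R=\det(B_R^\top B_R)$, with $w_\emptyset=1$. Expansion in principal minors gives $\det(I+BB^\top)=\sum_Rw_R$. Applying the same expansion after appending $b$ to $B$ gives

$$\det(I+BB^\top+bb^\top)=\sum_Rw_R+\sum_Rw_R\,d(b,V_R)^2.$$

The left side equals $(1+N(b)^2)\det(I+BB^\top)$. Hence

$$N(b)^2=\frac{\sum_{R\subseteq T}w_R\,d(b,V_R)^2}{\sum_{R\subseteq T}w_R}.\tag{6}$$

The weights are nonnegative and do not depend on $b$. Applying (2) to each term, we obtain

$$\alpha N(a_p)\le N(a_p+\lambda a_q)\le\|a_p+\lambda a_q-A_Tz\|+\mu\|z\|.$$

If $x$ attains the minimum defining $N(a_p)$, the Cauchy–Schwarz inequality gives

$$|\langle f,a_p\rangle|=|\langle f,a_p-A_Tx\rangle+\langle A_T^\top f,x\rangle|\le\big(\|f\|^2+\mu^{-2}\|A_T^\top f\|^2\big)^{1/2}N(a_p).\quad■$$

*Lemma 3:* Suppose $g_1(A)\ge\alpha>0$. Let $X\subseteq[m]$ with $|X|\ge2$, let $\ell\ge1$, and let $\eta\in(0,1)$. There exist vectors $f,c\in\mathbb R^n$ with $\|f\|\le\sqrt2$, a number $r\in[\alpha,1]$, and sets $Y,Z\subseteq X$ such that:

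(a) $|Z|\ge\eta|X|/3$, and $|\langle f,a_t\rangle|\le\eta$ for all $t\in Z$;

(b) $|Y|\ge\alpha e^{-n/(4\ell)}|X|/1152$, and every $p\in Y$ satisfies

$$|\langle f,a_p\rangle|\ge\frac r{46\ell},\qquad\min_\pm\|\pm a_p-c\|\le3r.$$

*Proof of Lemma 3:* The sine of the angle between two columns lies in one of at most $1+\log_2(1/\alpha)\le2/\alpha$ intervals $[r,2r)$ with $r=2^i\alpha\le1$. Fix an interval that accounts for at least $\alpha|X|^2/4$ ordered pairs from $X$.

Put $h=1/(4\sqrt\ell)$. Note that $n\ge2$. A coordinate of a uniform unit vector in $\mathbb R^n$ has density at least $(\sqrt n/5)e^{-nx^2}$ on $[-\frac12,\frac12]$. Integrating over $h\le|x|\le h+1/(4\sqrt n)$ shows that its absolute value is at least $h$ with probability at least

$$\beta:=\tfrac1{12}e^{-n/(8\ell)}.$$

Let $u_0,u_1$ be independent uniform unit vectors, and put $x_p=(\langle u_0,a_p\rangle,\langle u_1,a_p\rangle)\in\mathbb R^2$. Then

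$$\det(x_p,x_q)=\big\langle u_1,\ \langle u_0,a_p\rangle a_q-\langle u_0,a_q\rangle a_p\big\rangle.$$

For one of our pairs, the second argument has norm at least $r|\langle u_0,a_p\rangle|$. So $|\det(x_p,x_q)|\ge h^2r$ with probability at least $\beta^2$. Fix $u_0,u_1$ for which at least $\alpha\beta^2|X|^2/4$ of our ordered pairs have this property, and call those pairs *good*.

Apply Lemma 4 to the points $x_p$, $p\in X$, to get a unit vector $w=(w_0,w_1)$. Put $f=w_0u_0+w_1u_1$. Then $\|f\|\le\sqrt2$ and (a) holds. Moreover, every good pair has a member $p$ with

$$|\langle f,a_p\rangle|\ge\frac{h^2r}{2\sqrt2}\ge\frac r{46\ell}.$$

Goodness is symmetric. Hence some $q$ forms good pairs with at least $\alpha\beta^2|X|/8$ such indices $p$. Let $Y$ be this set of indices and let $c=a_q$. Since the sines are less than $2r$, we have $\min_\pm\|\pm a_p-c\|\le2\sqrt2\,r$ on $Y$. ■

*Lemma 4:* Given $N$ points $x_p\in\mathbb R^2$ of norm at most $\sqrt2$ and $\eta\in(0,1)$, there is a unit vector $w$ such that $|\langle w,x_p\rangle|\le\eta$ for at least $\eta N/3$ of them. Moreover, for all $p,q$,

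$$\max\big(|\langle w,x_p\rangle|,|\langle w,x_q\rangle|\big)\ge\frac{|\det(x_p,x_q)|}{2\sqrt2}.$$

*Proof of Lemma 4:* For uniform $w$, each point satisfies the first condition with probability at least $(2/\pi)\arcsin(\eta/\sqrt2)\ge\eta/3$. For the second assertion, expand the determinant in an orthonormal basis containing $w$. ■

## IV. Does Separation at Order $k$ Pass to Lower Orders?

Not in general, as Example 1 shows: all columns may crowd around one direction. For a large dictionary, projecting out a single column removes every such obstruction.

*Theorem 2:* Let $k\ge2$, $g_k(A)\ge\alpha>0$ and $m\ge(2/\alpha)^{42k^2}$. There exists $t\in[m]$ such that

$$g_j(A/t)\ge\frac{\alpha}{8k}\quad\text{for all }1\le j\le k-1.$$

*Proof of Theorem 2:* Call $t$ *wide* if, for every subspace $E$ of dimension at most $2k$, some column of $A/t$ is at distance at least $1/8$ from $E$. Since $g_{k-1}(A/t)\ge\alpha$, Lemma 5 proves the theorem for any wide $t$.

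Suppose no index is wide. By Lemma 6, after changing signs, there is a set $X_0$ of at least $m/2$ columns whose diameter is at most $R:=34k\alpha^{-2k}$ times their minimum distance.

Consider any subset $X\subseteq X_0$ with at least two elements and diameter $\rho$, and pick $a_t\in X$. All columns of $A/t$ lie within $1/8$ of some subspace $E$ of dimension at most $2k$. The component of each $a_p\in X$ orthogonal to $a_t$ has norm at most $\rho$. Thus $X$ lies within $\rho/8$ of $E'=E+\mathbb Ra_t$.

The projection of $X$ onto $E'$ lies in a ball of radius $\rho$, which is covered by $17^{2k+1}$ balls of radius $\rho/8$. So $X$ has a subset of size at least $17^{-(2k+1)}|X|$ and diameter at most $\rho/2$.

Repeat this $N=\lfloor\log_2R\rfloor+1$ times. Since $2^N\le2R\le(2/\alpha)^{4k}$, we have

$$17^{(2k+1)N}\le(2/\alpha)^{41k^2}\le m/4.$$

At least two columns therefore survive every step. At the end their distance is smaller than the minimum distance in $X_0$, a contradiction. ■

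The next lemma enlarges two small supports by a common set of columns without hiding their closeness. It uses the maximal-volume principle [14].

*Lemma 5:* Suppose $g_k(A)\ge\alpha>0$, and that every subspace of dimension at most $2k$ is at distance at least $\sigma>0$ from some column of $A$. Then $g_j(A)\ge\alpha\sigma/k$ for all $j\le k$.

*Proof of Lemma 5:* Since $\sigma\le1$, we may assume $j<k$. Take distinct $S,S'\in\binom{[m]}j$ and put $W=V_{S\cup S'}$.

Choose a set $P$ of $k-j$ columns maximizing the volume of their projections onto $W^\perp$. Choosing columns one at a time shows that this volume is positive, so $P$ is disjoint from $S\cup S'$. By maximality, each column in $P$ is at distance at least $\sigma$ from the span of $W$ and the other columns in $P$. Hence

$$d(A_Px,W)\ge\sigma\|x\|_\infty\ge(\sigma/k)\|A_Px\|\quad\text{for all }x.$$

The smallest angle between $V_P$ and $W$ thus has sine at least $\sigma/k$. Equivalently, $d(w,V_P)\ge(\sigma/k)\|w\|$ for all $w\in W$.

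Write a unit vector $v\in V_{S\cup P}$ as $w+u$, with $w\in V_S$ and $u\in V_P$. Then $\|w\|\le k/\sigma$, so

$$d(v,V_{S'\cup P})\le d(w,V_{S'})\le(k/\sigma)\,\Theta(V_S,V_{S'}).$$

The same holds with $S$ and $S'$ exchanged. Therefore

$$\alpha\le\Theta(V_{S\cup P},V_{S'\cup P})\le(k/\sigma)\,\Theta(V_S,V_{S'}).\quad■$$

*Lemma 6:* Let $k\ge2$, $g_k(A)\ge\alpha>0$ and $m\ge18k^2\alpha^{-k}$. After changing signs, some set of at least $m/2$ columns has diameter at most $34k\alpha^{-2k}$ times its minimum distance.

*Proof of Lemma 6:* Put $\delta=\alpha^k$. Rescale the columns to $v_p=a_p/\omega_p$, where

$$\omega_p:=\max\{d(a_p,V_T):|T|=k-1,\ p\notin T\}\in(0,1].$$

Suppose two $(k-1)$-sets $T,T'$ avoid $p$ and differ by one exchange. Then (2) gives

$$d(a_p,V_T)\ge d(a_p,V_{T\cup T'})\ge\alpha\,d(a_p,V_{T'}).$$

Any two $(k-1)$-sets avoiding $p$ are joined by at most $k-1$ such exchanges. With one more application of (2), we find that for $p\notin T$ and $p\notin S$,

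$$d(v_p,V_T)\le1\ \text{ if }|T|=k-1,\qquad d(v_p,V_S)\ge\delta\ \text{ if }|S|\le k.\tag{7}$$

Thus for any $(k-1)$-set $T$ we can write $v_p=\sum_{t\in T}x_tv_t+e$ with $\|e\|\le1$. The second part of (7), applied to each $v_t$, forces $|x_t|\le1/\delta$. (If $p\in T$, take the trivial representation.) Consequently, for every $f\in\mathbb R^n$ and every $(k-1)$-set $T$,

$$\max_p|\langle f,v_p\rangle|\le\frac k\delta\max_{t\in T}|\langle f,v_t\rangle|+\|f\|.\tag{8}$$

Relabel so that $v_1$ has the largest norm $\nu$, and $v_2$ has the largest distance $\tau$ from the line $\mathbb Rv_1$. Then $0<\tau\le\nu$. We show that $\tau\le6$.

Let $u_1,u_2$ be the Gram–Schmidt orthonormalization of $v_1,v_2$. The points

$$y_p=\big(\langle u_1,v_p\rangle/\nu,\ \langle u_2,v_p\rangle/\tau\big)$$

lie in $[-1,1]^2$, and $\det(y_1,y_2)=1$. Apply Lemma 4 with $\eta=\delta/(6k)$, and put $f=w_1u_1/\nu+w_2u_2/\tau$, where $w=(w_1,w_2)$ is the resulting unit vector. Then $\|f\|\le1/\tau$ and $\max_p|\langle f,v_p\rangle|\ge1/3$. Also, at least $\eta m/3\ge k$ indices satisfy $|\langle f,v_t\rangle|\le\eta$. Taking $T$ among them, (8) gives $1/3\le1/6+1/\tau$. So $\tau\le6$.

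Next, all but at most $k$ indices satisfy

$$\|v_t\|\ge\frac{\delta\nu}{2k}.\tag{9}$$

If $\nu\ge2$, this follows from (8) with $f=u_1$, which shows that every $(k-1)$-set contains such an index. If $\nu<2$, it follows from $\|v_t\|\ge1$.

For an index satisfying (9), the angle between the lines through $a_t$ and $a_1$ has sine at most $12k/(\delta\nu)$. After changing signs, $\|a_t-a_1\|\le17k/(\delta\nu)$. These columns therefore have diameter at most $34k/(\delta\nu)$. By (7), any two of them are at distance at least $\delta/\nu$. ■

## V. Examples and Limits

*Example 1 (Gaps are not monotone in the order):* In $\mathbb R^{m+1}$, let $a_p$ be the normalization of $e_0+\varepsilon e_p$, where $\varepsilon>0$. Then $g_1(A)\le\sqrt2\,\varepsilon$.

Now let $2\le k<m$ and $S\ne S'\in\binom{[m]}k$. Take $p\in S\setminus S'$ and another index $q\in S$. The unit vector $(e_p-e_q)/\sqrt2$ lies in $V_S$, whereas every vector in $V_{S'}$ has $p$th coordinate zero. So $g_k(A)\ge1/\sqrt2$.

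Letting $\varepsilon\to0$ disproves Lemma 9 of [1]. It also shows that the projection in Theorem 2 cannot be omitted, however large $m$ is.

*Example 2 (Separated spans can be badly conditioned):* If $g_j(A)\ge\alpha$ for all $j\le k$, then iterating (2) puts each column at distance at least $\alpha^k$ from the span of any $k$ others. This gives a lower-RIP of order $k+1$ with constant $\alpha^k/\sqrt{k+1}$. The exponent $k$ cannot be reduced.

Fix $k<m$ and $\rho\in(0,1]$. Put $\lambda_p=\rho2^{-p}$, and let $a_p$ be the normalization of $(1,\lambda_p,\lambda_p^2,\dots)\in\ell_2$. We identify the span of these $m$ vectors with $\mathbb R^m$.

The backward shift $U$ has norm one and satisfies $Ua_p=\lambda_pa_p$. If $\Pi_S$ is the orthogonal projection onto $V_S$, then $\operatorname{tr}(U\Pi_S)=\sum_{p\in S}\lambda_p$. Distinct subset sums differ by at least $\rho2^{-m}$. So for distinct $S,S'$ of the same size $j\le k$,

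$$\rho2^{-m}\le|\operatorname{tr}\,U(\Pi_S-\Pi_{S'})|\le2k\,\Theta(V_S,V_{S'}).$$

All gaps up to order $k$ are thus at least a constant times $\rho$, the constant depending only on $m$ and $k$.

Each column, however, is within $\rho^k$ of the span of the first $k$ coordinate vectors of $\ell_2$. Hence *every* set of $k+1$ columns has least singular value at most $\sqrt{k+1}\,\rho^k$.

Passing through the lower-RIP therefore replaces $\log(1/\alpha)$ by $k\log(1/\alpha)$. That would cancel the factor of order $k$ that Theorem 1 gains over (1).

Three things remain undetermined. As $\alpha\to0$ with $k$ fixed, the rate bounds in Corollary 1(a) differ by the factor $k/\lfloor k/2\rfloor$. For fixed $\alpha<1$ and growing $k$, they differ by a factor of order $\log k$. Finally, the bounds do not match when $n$ is much smaller than $k^2$, even for $M^*$. In particular, we do not know whether a constant gap is possible with $n=O(k)$ and $m=k^2$.
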